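# Perfect information and the approximation threshold of multi-stage robust lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract** Dropping the non-anticipativity constraints of an uncapacitated robust lot-sizing problem gives the perfect information bound, which is computed by linear programming. We ask whether any polynomial-time lower bound has a better worst-case ratio when the uncertainty set is an arbitrary polytope. Assume P ≠ NP. For problems without setups and with many items, linked only through the uncertainty set, the answer is no for every family of costs and demand ranges. The best ratio achievable in polynomial time equals that of perfect information, and it also equals the competitive ratio of the single-item online problem. The negative answer extends to every family of convex multi-stage items with complete recourse and continuous costs. With adjustable setups, Wagner–Whitin costs and non-increasing setup costs, the multi-item ratio cannot be improved by more than a factor 3. For a single item with adjustable setups and stationary costs over $n$ periods, perfect information is within $O(n^{1/3})$ of the optimum, and no polynomial-time bound is within $n^{1/3-\varepsilon}$.

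**Keywords** multi-stage robust optimization · perfect information · lot-sizing · hardness of approximation · competitive analysis

## 1 Introduction

Production is usually decided period by period, while demand is still being revealed. Multi-stage robust optimization models this by letting each decision depend on past demands and minimizing the worst cost over an uncertainty set. Exact solution is hard already with two stages (Ben-Tal et al, 2004; Poss et al, 2026). One therefore computes restricted policies, such as affine decision rules, and needs lower bounds to judge them.

Several lower bounds are available. Kuhn et al (2011) apply decision rules to a dual problem, and Daryalal et al (2023) apply them to Lagrangian multipliers. Both methods attach a probability distribution to the uncertainty set, and choosing it well is a difficult problem in itself. Nace et al (2017) simply let the planner see the future; see also Maggioni et al (2016). They show that this *perfect information bound* is a linear program for uncapacitated lot-sizing, even with adjustable setups. In their experiments it is fast to compute and lies within about 11% of the affine upper bound.

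This bound ignores non-anticipativity altogether, so one would expect a more careful relaxation to have a better guarantee. We prove that, for general polytopes and unless P = NP, there is little or no room for such a relaxation.

1. **No setup.** Fix any family of items, and consider instances made of many such items with a joint uncertainty polytope. No polynomial-time bound has a smaller worst-case ratio than perfect information, and this ratio equals the online competitive ratio of the family. For interval demand ranges, affine rules that ignore the polytope attain it (Corollary 2). The hardness statement holds for every family of convex items in the sense of Section 2 (Theorem 2).
2. **Adjustable setup.** For every family with Wagner–Whitin costs and non-increasing setup costs, the multi-item ratio of perfect information is optimal up to a factor 3 (Theorem 3).
3. **A single item with adjustable setups.** For stationary costs, the ratio of perfect information is $O(n^{1/3})$, and the ratio $n^{1/3-\varepsilon}$ is NP-hard. For Wagner–Whitin costs with equal setup costs, the corresponding values are $n$ and $n^{1-\varepsilon}$ (Theorems 4 and 5).

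The closest matching bounds that we know in adjustable robust optimization concern two-stage covering under budgeted uncertainty (Feige et al, 2007; El Housni and Goyal, 2021). Theorems showing that one relaxation is optimal for every family of problems are known for constraint satisfaction, where they were derived from the Unique Games Conjecture (Raghavendra, 2008; Kumar et al, 2011). Our multi-item results need only the hardness of Label Cover. They borrow the encoding of two-prover games by polytopes (Bellare and Rogaway, 1995; see also Brieden, 2002) and the long code (Bellare et al, 1998). They are also close in spirit to the symmetry gap reduction of Dobzinski and Vondrák (2012). The new step is to hide a whole scenario tree, together with its information structure, inside a polytope.

Section 2 describes the models and Section 3 the bounds. Section 4 treats multiple items and Section 5 a single item. Section 6 concludes, and two technical proofs are given in the Appendix.

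## 2 Problem description

### 2.1 Deterministic model

Let $H=\{1,\dots,n\}$. A *lot-sizing item* has non-negative rational production, setup, holding and backlogging costs $c_i,g_i,h_i,p_i$. It also has a *range*, a rational polytope $\Xi\subset\mathbb R^n_+$ of possible demand vectors. Let $M$ be the largest total demand in $\Xi$.

A plan chooses $y_i\in\{0,1\}$ and $0\le x_i\le My_i$. Its net inventory $I_i=\sum_{j\le i}(x_j-d_j)$ must satisfy $I_n\ge0$, and its cost is

$$\sum_{i\in H}\big(c_ix_i+g_iy_i+h_iI_i^++p_iI_i^-\big).\tag{1}$$

Truncating cumulative production at $M$ never raises the cost, so we may ignore $M$ when designing policies. In an item *without setups*, $g=0$ and $y$ is fixed to 1.

The costs are *stationary* if they do not depend on $i$. They are *Wagner–Whitin* if $h'_i=h_i+c_i-c_{i+1}$ and $p'_i=p_i+c_{i+1}-c_i$ are non-negative for $i<n$. Put $h'_n=h_n+c_n$ and $p'_n=0$. Substituting $x_i=d_i+I_i-I_{i-1}$ turns (1) into

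$$\sum_{i\in H}\big(c_id_i+g_iy_i+h'_iI_i^++p'_iI_i^-\big).\tag{2}$$

Most of our arguments apply to a wider class of problems.

**Definition 1** An *item* consists of a rational polytope $\Xi$ of parameters $\xi=(\xi_1,\dots,\xi_n)$, a compact set $X$ of plans $x=(x_1,\dots,x_n)$, and a bounded lower semicontinuous cost $f:X\times\Xi\to\mathbb R_+$. The blocks $\xi_i$ and $x_i$ are real vectors, possibly empty. We write $\varphi(\xi)=\min_{x\in X}f(x,\xi)$ and require:

(R) If $\mu\in\Xi$ is not a vertex and $\kappa>\varphi(\mu)$, then some plan $x$ satisfies $f(x,\xi)\le\kappa$ for all $\xi\in\Xi$ close to $\mu$.

The item is *convex* if $X$ is convex and $f$ is continuous and jointly convex.

Condition (R) holds whenever $f$ is continuous. Since $X$ does not depend on $\xi$, the definition assumes complete recourse: shortages and overflows are paid for through $f$.

Lot-sizing items fit this definition. In the last period it is optimal to produce exactly the shortfall, so we let $X$ describe the first $n-1$ periods. Without setups the item is then convex.

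With setups, the only discontinuity of $f$ is the last setup cost, which is lower semicontinuous. To check (R), note that a non-vertex $\mu$ is non-zero, and take an optimal plan for $\mu$. Its cost is continuous at $\mu$ unless its production before period $n$ equals the total demand of $\mu$. In that case, raise one positive order slightly. If that order already equals $M$, the last setup is never needed.

### 2.2 Robust model

Let $\mathcal F$ be a finite or infinite family of items. An *instance of $\mathcal F$* consists of $N$ items of $\mathcal F$ with a common horizon, repetitions allowed, and a non-empty polytope $U\subseteq\Xi_1\times\dots\times\Xi_N$. The number $N$ is part of the input. The polytope is given by rational linear inequalities, possibly with auxiliary variables that the planner does not observe. The total cost is $F(x,\xi)=\sum_vf_v(x^v,\xi^v)$.

A *policy* is a non-anticipative map $\pi:U\to X_1\times\dots\times X_N$: scenarios that agree in periods $1,\dots,i$ receive the same decisions in those periods. The robust problem is

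$$\mathrm{opt}=\inf_\pi\ \sup_{\xi\in U}F(\pi(\xi),\xi).$$

For one lot-sizing item this is problem $\mathcal P$ of Nace et al (2017), or problem $\mathcal P_0$ if there are no setups.

To *approximate* a quantity $Q$ *within* $t\ge1$ is to compute a number $L$ with $L\le Q\le tL$. A lower bound has *ratio* $t$ on $\mathcal F$ if it approximates $\mathrm{opt}$ within $t$ on every instance of $\mathcal F$.

## 3 Bounds

Each of the three constants defined below is an infimum over $t\ge1$, and equals $+\infty$ if no $t$ qualifies.

### 3.1 Perfect information

The perfect information bound is

$$\mathrm{PI}=\sup_{\xi\in U}\sum_v\varphi_v(\xi^v).$$

We denote by $\rho(\mathcal F)$ the least $t$ such that $\mathrm{opt}\le t\,\mathrm{PI}$ on all instances of $\mathcal F$.

For a lot-sizing item, let $w_{ij}$ be the unit cost of serving period $j$ from period $i$. Then $\varphi(0)=0$ and, for $d\ne0$,

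$$\varphi(d)=\min_{\emptyset\ne Y\subseteq H}\Big(\sum_{i\in Y}g_i+\sum_{j\in H}d_j\min_{i\in Y}w_{ij}\Big).$$

Thus $\varphi$ is concave, and it is linear without setups. Theorems 1 and 4 of Nace et al (2017) compute $\mathrm{PI}$ by linear programming. For several items one uses one copy of their program per item.

### 3.2 Stochastic bound

All distributions in this paper have finite support. For a distribution $\lambda$ on $U$, let

$$V(\lambda)=\inf_\pi\mathbb E_\lambda F(\pi(\xi),\xi),\qquad \mathrm{ST}=\sup_\lambda V(\lambda).$$

So $\mathrm{ST}$ is the best bound obtainable by choosing such a distribution and solving the stochastic problem exactly.

We use the same notation for one item with $U=\Xi$. Let $\gamma(\mathcal F)$ be the least $t$ such that

$$V(\lambda)\le t\,\varphi(\mathbb E_\lambda\xi)$$

for every item of $\mathcal F$ and every distribution $\lambda$ on its range.

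**Lemma 1** *Every instance of $\mathcal F$ satisfies $\mathrm{PI}\le\mathrm{ST}\le\mathrm{opt}$. If $\gamma=\gamma(\mathcal F)$ is finite, then $\mathrm{ST}\le\gamma\,\mathrm{PI}$.*

*Proof* Point masses give the first inequality, and an expectation is at most a supremum. Let $\lambda$ have marginals $\lambda^v$ and mean $\mu$, which lies in $U$. Treating each item separately gives $V(\lambda)\le\sum_vV(\lambda^v)\le\gamma\sum_v\varphi_v(\mu^v)\le\gamma\,\mathrm{PI}$. ∎

### 3.3 Online policies

The *competitive ratio* $\chi(\mathcal F)$ is the infimum of the $t$ such that each item has a policy with $f(\pi(\xi),\xi)\le t\varphi(\xi)$ on its whole range. Running these policies side by side shows that

$$\rho(\mathcal F)\le\chi(\mathcal F).\tag{3}$$

An item has *rounding factor* $\beta$ if, for every probability vector $(\nu_1,\dots,\nu_k)$, there is a map $(x^1,\dots,x^k)\mapsto\hat x$ from $X^k$ to $X$ with two properties:

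- $\hat x_i$ depends only on the first $i$ periods of the plans $x^j$;
- $f(\hat x,\xi)\le\beta\sum_j\nu_jf(x^j,\xi)$ for all $\xi\in\Xi$.

Convex items have rounding factor 1, by averaging. The following form of the principle of Yao (1977) is proved in Appendix A.

**Lemma 2** *Consider an instance whose items have rounding factor $\beta$, and a function $b:U\to\mathbb R_+$. If $V(\lambda)\le\mathbb E_\lambda b$ for all $\lambda$, then some policy costs at most $\beta b(\xi)$ in every scenario $\xi\in U$.*

## 4 Limits of polynomial-time bounds for multiple items

### 4.1 Arbitrary items

We first turn a bad distribution into a symmetric scenario tree. Let $G=\mathbb Z_q^n$, with coordinatewise addition. A map from $G$ to $\Xi$ or to $X$ is *adapted* if its $i$-th block at $\omega$ depends only on $\omega_1,\dots,\omega_i$. For an adapted $\zeta:G\to\Xi$, put

$$S(\zeta)=\min_{x:G\to X\text{ adapted}}\ \frac1{|G|}\sum_{\omega\in G}f(x(\omega),\zeta(\omega)),\qquad \bar\zeta=\frac1{|G|}\sum_{\omega\in G}\zeta(\omega).$$

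**Lemma 3** *Let $1\le t<\gamma(\mathcal F)$. There are an item of $\mathcal F$, an integer $q$, an adapted map $\zeta$ with rational values, a plan $x^0$ and constants $\kappa,K>0$ such that*

$$S(\zeta)>t\kappa\qquad\text{and}\qquad f(x^0,\xi)\le\kappa+K\|\xi-\bar\zeta\|\quad\text{for all }\xi\in\Xi.$$

The proof is in Appendix B. The next lemma provides the polytope in which the tree will be hidden. Let $\Delta(G)$ be the simplex of distributions on $G$, with vertices $\mathbf 1_\omega$ and centre $u$.

**Lemma 4** *Fix $G$ and $\eta>0$. Given $N$ and a non-empty polytope $Z\subseteq\Delta(G)^N$, described with auxiliary variables, it is NP-hard to distinguish the following cases.*

*(Y) There are $\sigma_1,\dots,\sigma_N\in G$ such that $(\mathbf 1_{\omega+\sigma_v})_{v\le N}\in Z$ for every $\omega\in G$.*

*(N) Every $z\in Z$ satisfies $\sum_v\|z_v-u\|_1\le\eta N$.*

*Proof* A Label Cover instance is a bipartite graph with edge set $E$, an alphabet $R$, and a map $\psi_e:R\to R$ for each edge. A labeling $\ell$ of the vertices satisfies the edge $e=(a,b)$ if $\psi_e(\ell_a)=\ell_b$. For every $\delta>0$ there is a fixed $R$ for which it is NP-hard to tell whether some labeling satisfies all edges, or every labeling satisfies at most $\delta|E|$ of them (Arora et al, 1998; Raz, 1998). Take $\delta=\eta^2/|G|$.

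Introduce a distribution $P_a$ on $R\times G$ for each left vertex $a$, with marginal $\bar P_a$ on $R$, and a distribution $Q_b$ on $R$ for each right vertex $b$. Impose

$$Q_b(j)=\sum_{\ell:\,\psi_e(\ell)=j}\bar P_a(\ell)\qquad\text{for all }e=(a,b)\in E,\ j\in R.\tag{4}$$

The indices $v$ are the pairs $(e,\tau)$ with $e=(a,b)\in E$ and $\tau\in G^R$, so $N$ is linear in $|E|$. Let $Z$ be the image of the solutions of (4) under

$$z_{(e,\tau)}=\sum_{\ell\in R}\sum_{\omega\in G}P_a(\ell,\omega)\,\mathbf 1_{\omega+\tau(\ell)}.$$

Suppose that a labeling satisfies all edges. For any $\omega$, concentrate $P_a$ on $(\ell_a,\omega)$ and $Q_b$ on $\ell_b$. This satisfies (4) and gives (Y) with $\sigma_{(e,\tau)}=\tau(\ell_a)$. In particular, if (4) is infeasible, which is checked in polynomial time, we may output $N=1$ and $Z=\{u\}$.

Suppose now that no labeling satisfies more than $\delta|E|$ edges, and take a solution of (4). Draw labels independently from the $\bar P_a$ and $Q_b$. The edge $(a,b)$ is satisfied with probability $\sum_jQ_b(j)^2\ge\sum_\ell\bar P_a(\ell)^2$. Hence the average of $\sum_\ell\bar P_a(\ell)^2$ over the edges is at most $\delta$.

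Fix an edge and draw $\tau$ uniformly. The vectors $Y_\ell=\sum_\omega P_a(\ell,\omega)\mathbf 1_{\omega+\tau(\ell)}$ are independent. Each has mean $\bar P_a(\ell)u$ and Euclidean norm at most $\bar P_a(\ell)$. Therefore

$$\mathbb E_\tau\|z_{(e,\tau)}-u\|_2^2\le\sum_\ell\bar P_a(\ell)^2.$$

Averaging over the edges and applying Cauchy–Schwarz gives $\frac1N\sum_v\|z_v-u\|_1\le\sqrt{|G|\delta}=\eta$. ∎

**Theorem 1** *Let $\mathcal F$ be any family of items.*

*(i) For $1\le t<\gamma(\mathcal F)$, it is NP-hard to approximate $\mathrm{opt}$ within $t$, and also to approximate $\mathrm{ST}$ within $t$. This holds even when all items are copies of one fixed item.*

*(ii) If $\varphi$ is concave for every item, then $\gamma(\mathcal F)\le\rho(\mathcal F)$.*

*Proof* Fix $1\le t<\gamma(\mathcal F)$ and take the objects of Lemma 3. We start with a claim. Suppose that an instance has $N$ copies of the item and that, for some shifts $\sigma_v\in G$, the set $U$ contains all scenarios

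$$\xi(\omega)=\big(\zeta(\omega+\sigma_v)\big)_{v\le N},\qquad\omega\in G.$$

Then

$$\mathrm{ST}\ge N\,S(\zeta).\tag{5}$$

Indeed, draw $\omega$ uniformly. Everything observed up to period $i$, over all items, is a function of $\omega_1,\dots,\omega_i$. The plan that a policy assigns to item $v$ is thus an adapted function of the uniform element $\omega+\sigma_v$. Its expected cost is at least $S(\zeta)$, which proves (5).

(i) Let $C=\max_{\xi\in\Xi}\|\xi\|$, and choose $\eta>0$ with $t(\kappa+KC\eta)<S(\zeta)$. Given $Z$ from Lemma 4, take $N$ copies of the item and

$$U=\Big\{\Big(\sum_\omega z_v(\omega)\,\zeta(\omega)\Big)_{v\le N}:\ z\in Z\Big\}\subseteq\Xi^N.$$

In case (Y), inequality (5) gives $\mathrm{opt}\ge\mathrm{ST}\ge N\,S(\zeta)$.

In case (N), use the plan $x^0$ for every item. Since $\|\xi^v-\bar\zeta\|\le C\|z_v-u\|_1$, we get $\mathrm{ST}\le\mathrm{opt}\le N(\kappa+KC\eta)$.

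If $L$ approximates either quantity within $t$, comparing $L/N$ with a fixed rational number strictly between $\kappa+KC\eta$ and $S(\zeta)/t$ separates the two cases.

(ii) Take $N=|G|$, let the shifts run through $G$, and let $U$ be the convex hull of the scenarios $\xi(\omega)$. Every point of $U$ has average $\bar\zeta$ over the items. By concavity, $\mathrm{PI}\le N\varphi(\bar\zeta)\le N\kappa$, while (5) gives $\mathrm{opt}>tN\kappa$. Hence $\rho(\mathcal F)\ge t$. ∎

Together with Lemma 1, this already gives an exact statement for every family of lot-sizing items, with arbitrary costs and setups: unless P = NP, no polynomial-time algorithm approximates $\mathrm{ST}$ with a better ratio than $\mathrm{PI}$ does.

Nace et al (2017) also ask for which other problems their bound is tractable. If every $\varphi$ is concave, it is a concave maximization over a polytope. With many items, concavity is necessary.

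**Corollary 1** *If $\varphi$ is not concave for some item of $\mathcal F$, then there is $t>1$ such that approximating $\mathrm{PI}$ within $t$ on the instances of $\mathcal F$ is NP-hard.*

*Proof* Modify that item so that all its parameters are revealed in period 1. This leaves $\mathrm{PI}$ unchanged, and now $\mathrm{opt}=\mathrm{PI}$ and $V(\lambda)=\mathbb E_\lambda\varphi$. Since $\varphi$ is not concave, the modified item has $\gamma>1$. Apply Theorem 1. ∎

### 4.2 No setup

**Theorem 2** *Let $\mathcal F$ be a family of convex items.*

*(i) We have $\rho(\mathcal F)\le\chi(\mathcal F)\le\gamma(\mathcal F)$. Hence, unless P = NP, no polynomial-time lower bound has a smaller ratio on $\mathcal F$ than perfect information.*

*(ii) If every $\varphi$ is affine, then $\rho(\mathcal F)=\chi(\mathcal F)=\gamma(\mathcal F)$.*

*(iii) If $\mathcal F$ is finite and every $\varphi$ is positive, then for each $\varepsilon>0$ a linear program gives a lower bound with ratio $\gamma(\mathcal F)+\varepsilon$. Thus $\gamma(\mathcal F)$ is the exact approximation threshold.*

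*Proof* (i) By (3) and Theorem 1, it suffices to prove $\chi\le\gamma$, and we may assume that $\gamma$ is finite. For a convex item, $\varphi$ is convex. So $V(\lambda)\le\gamma\varphi(\mathbb E_\lambda\xi)\le\mathbb E_\lambda[\gamma\varphi]$ for all $\lambda$. Lemma 2 with $\beta=1$ and $b=\gamma\varphi$ gives a policy of competitive ratio $\gamma$.

(ii) Combine (i) with Theorem 1(ii).

(iii) Here $\gamma$ is finite, because $f$ is bounded and $\varphi$ is continuous and positive. For each item, let $\hat V(\mu)$ be the supremum of $V(\lambda)$ over the distributions with mean $\mu$. The function $V$ is an infimum of linear functions of $\lambda$, so $\hat V$ is concave. It lies below the convex function $\gamma\varphi$. By Fenchel duality, some affine function lies between the two. Since $\varphi$ is positive, there is a rational affine function $a$ with

$$\hat V\le a\le(\gamma+\varepsilon)\varphi.$$

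Fix one such function per item, and let $A=\max_{\xi\in U}\sum_va_v(\xi^v)$. Treating the items separately, as in Lemma 1, gives $\mathrm{ST}\le A$. Lemma 2 then yields $\mathrm{opt}\le A\le(\gamma+\varepsilon)\mathrm{PI}$. The required bound is $A/(\gamma+\varepsilon)$. ∎

**Corollary 2** *Let $\mathcal F$ be any family of lot-sizing items without setups. The worst-case ratio of perfect information on $\mathcal F$ is $\chi(\mathcal F)$, and every smaller ratio is NP-hard to achieve.*

*If moreover the ranges are boxes and $\chi(\mathcal F)$ is finite, a policy of worst-case cost at most $\chi(\mathcal F)\,\mathrm{PI}$ can be computed in polynomial time, item by item and without using $U$. It is affine in periods $1,\dots,n-1$ and produces the shortfall in period $n$.*

*Proof* The first part follows from Theorem 2, since $\varphi$ is linear.

For the second part we use Theorem 3.1 of Bertsimas et al (2010). It concerns a scalar system in which each step adds a control and then a disturbance to the state, both taken from given intervals. Control costs are linear with non-negative coefficients, and state costs are convex and coercive. The theorem states that the min-max cost is attained by controls that are affine in the past disturbances, even when the state costs are replaced by suitable upper bounds that are affine in the disturbances.

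Fix an item and split each period into two steps. The first has control 0 and disturbance $-d_i$. The second, omitted for $i=n$, has control $x_i\in[0,M]$ and disturbance 0. Each $d_i$ is then a difference of consecutive states, so the linear function $-\chi\varphi(d)$ can be absorbed into the state costs. The states stay in a bounded interval, outside which these costs can be made coercive.

The min-max value of $f-\chi\varphi$ is at most 0. Hence there are affine rules, and affine upper bounds on the inventory and shortfall costs, whose total is at most $\chi\varphi(d)$ on the box. Finding such rules with the smallest multiplier in place of $\chi$ is a robust linear program over a box. Summing over the items proves the claim. ∎

**Example** Take two periods, $c_1=1$, $c_2=s>1$, $h=p=0$, $d_1=0$ and $d_2\in[1,D]$. This is a robust multi-item newsvendor problem. The competitive ratio is

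$$\min_{1\le x\le D}\ \max\Big\{x,\ \frac{x+s(D-x)}{D}\Big\}=\frac{sD}{s+D-1}.$$

For deviations of ±20% ($D=3/2$) and late production at twice the price, perfect information has ratio $6/5$, and every smaller ratio is NP-hard.

### 4.3 Adjustable setup

With binary decisions, policies can no longer be averaged. We round them instead, balancing setup, holding and backlogging costs in the spirit of Levi and Shi (2013).

**Theorem 3** *Let $\theta\ge1$, and let $\mathcal F$ be any family of lot-sizing items with Wagner–Whitin costs and $g_j\le\theta g_i$ for all $i\le j$. Then*

$$\gamma(\mathcal F)\le\rho(\mathcal F)\le(2+\theta)\,\gamma(\mathcal F).$$

*Hence every ratio smaller than $\rho(\mathcal F)/(2+\theta)$ is NP-hard to achieve.*

*Proof* The first inequality is Theorem 1(ii). For the second, we show that the items have rounding factor $\beta=2+\theta$. Lemma 2 with the constant function $b=\mathrm{ST}$, followed by Lemma 1, then gives $\mathrm{opt}\le\beta\gamma\,\mathrm{PI}$.

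View the given plans as one random plan. Fix a demand vector, with cumulative demands $D_j$, and complete each plan by its last order. Let $T_j$ be the random cumulative production, truncated at $M$, with $T_0=0$. Put

$$Q_j=\min\{a:\ \Pr(T_j\le a)\ge1-1/\beta\}.$$

The numbers $Q_j$ are non-decreasing. The rounded plan sets up in period $j$ as soon as the sum of $\mathbb E y_i$, over the periods after its previous setup and up to $j$, reaches $\theta/\beta$. It then raises its cumulative production to $Q_j$. For $j<n$, this rule uses only the first $j$ periods of the given plans.

A setup in period $j$ costs $g_j\le\beta\sum_ig_i\,\mathbb Ey_i$, where the sum runs over the same periods. These sets of periods are disjoint for different setups.

Now fix $j$, and let $i\le j$ be the last setup of the rounded plan, with $i=0$ if there is none. Its cumulative production in period $j$ is $Q_i$. The random plan sets up in $(i,j]$ with probability less than $\theta/\beta$. Therefore

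$$\Pr(T_j\ge Q_i)\ge\Pr(T_i\ge Q_i)\ge\frac1\beta,\qquad \Pr(T_j\le Q_i)\ge1-\frac1\beta-\frac\theta\beta=\frac1\beta.$$

It follows that

$$(Q_i-D_j)^+\le\beta\,\mathbb E(T_j-D_j)^+,\qquad (Q_i-D_j)^-\le\beta\,\mathbb E(T_j-D_j)^-.$$

For $j=n$, the second inequality shows that the rounded plan is feasible. All coefficients in (2) are non-negative, so its cost is at most $\beta$ times the expected cost of the random plan. Replacing its last order by the exact shortfall does not raise this cost. ∎

Non-increasing setup costs give the factor 3. The seasonal costs used by Nace et al (2017) have $\theta=2$, which gives the factor 4.

**Remark** Theorem 2(i) does not extend to all items with binary decisions. Let $x\in\{0,1\}$ be chosen before $\xi\in[0,1]$ is seen, with $f(0,\xi)=1+(2\xi-1)^+$ and $f(1,\xi)=1+(1-2\xi)^+$. Then $\varphi\equiv1$ and $\rho=2$.

Let $W$ be the difference between the maximum and the minimum of $\sum_v\xi^v$ over $U$. Since $f(x,\xi)+f(x,\xi')\ge1+2(\xi-\xi')$, the number $L=\max\{N,N/2+W\}$ is a lower bound. Since $f(0,\xi)\le1+\xi$ and $f(1,\xi)\le2-\xi$, one of the two constant plans costs at most $(3N+W)/2\le\frac74L$. So $L$ has ratio $7/4<\rho$.

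## 5 A single item

We return to the single-item problem $\mathcal P$, and now measure ratios as functions of the horizon.

### 5.1 Quality of the perfect information bound

**Theorem 4** *Consider one lot-sizing item and any uncertainty polytope.*

*(i) If the costs are stationary, then $\mathrm{opt}\le(3n^{1/3}+9)\,\mathrm{PI}$.*

*(ii) If the costs are Wagner–Whitin and the setup costs are equal, then $\mathrm{opt}\le n\,\mathrm{PI}$.*

*Proof* We give policies with these competitive ratios. They cost nothing when $d=0$, so let $d\ne0$.

(ii) Producing $d_i$ in each period costs at most $\sum_ic_id_i+ng$, while (2) gives $\varphi(d)\ge\sum_ic_id_i+g$.

(i) If $g=0$, produce $d_i$ in each period. If $c=h=0$, produce $M$ at the first positive demand. Both policies cost $\varphi(d)$. Otherwise put

$$q=\frac{g}{c+hn^{2/3}}.$$

We add a safety stock $q$ to the waiting rule of Dooly et al (2001). Set up in period $i$ if not producing would bring the backlogging cost since the last setup above $g$, or if $i=n$ and a shortfall remains. At each setup, raise the net inventory to $q$.

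Let $t_1<\dots<t_K$ be the setup periods. Setups and backlogging together cost at most $2gK$. Production and holding cost at most $c\sum_id_i+q(c+hn)\le\varphi(d)+gn^{1/3}$. It remains to bound $K$.

Call the intervals $(t_{k-1},t_k]$ with $1<k<K$ *cycles*. Each cycle starts with stock $q$ and ends with a setup triggered by the backlogging cost. So its demand exceeds $q$, and

$$p\sum_{j\in(t_{k-1},t_k]}(t_k+1-j)\,d_j>g.\tag{6}$$

Take an optimal plan for $d$, with $s\ge1$ setups, and write $\varphi(d)=sg+W$. We may assume that between two consecutive setups, an initial run of periods is served by the earlier setup and the rest by the later one. At most $s$ cycles contain a setup of this plan, and at most $s$ others are split between two setups. Every remaining cycle is served by a single setup outside it.

- If that setup comes after the cycle, the cycle contributes more than $g$ to $W$, by (6).
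- Among the cycles served by the same earlier setup, the $j$-th starts at least $j$ periods after it. So all but at most $n^{1/3}$ of them contribute at least $q(c+hn^{1/3})\ge gn^{-1/3}$ to $W$.

Hence $K\le2+(2+n^{1/3})s+n^{1/3}W/g$, and so $gK\le(4+n^{1/3})\varphi(d)$. Since $g\le\varphi(d)$, the policy costs at most $(3n^{1/3}+9)\varphi(d)$. ∎

### 5.2 Hardness

In the following construction, a planner who fears that demand may stop has to produce in small lots. Demand that is certain to arrive later removes this fear, because it will absorb any surplus. A graph controls how often such demand must be announced.

Take a graph with $k\ge2$ vertices and independence number $\alpha$, and fix an integer $r\ge1$. The *nodes* are the words of length $1,\dots,r$ over the vertex set. They form a forest under the prefix relation, and we order them depth-first. The *label* of a node is its last letter. Let $m$ be the number of nodes, so $k^r\le m\le2k^r$. Let $k_a$ be the number of nodes in the subtree of $a$, including $a$.

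Each node $a$ occupies an interval of $3k_a$ periods, consisting of:

- two periods with demands $s_a$ and $e_a$;
- the intervals of its children;
- a closing period with demand $k_ae_a$.

The intervals of the roots fill the first $3m$ periods, and any later demand is zero. The uncertainty polytope is defined by $0\le e_a\le s_a\le1$ for all nodes and, whenever $a$ precedes $b$, by

$$s_b\le s_a,\qquad\text{and}\qquad e_a+e_b\ge s_b\ \text{ if the labels of $a$ and $b$ are adjacent.}\tag{7}$$

No auxiliary variables are needed. The three demands of a node $b$ in the subtree of $a$ sum to at most $3k_bs_a$. Summing level by level, the demand in the interval of $a$ is at most $3rk_as_a$. Likewise, the total demand is at most $3rm$.

Set $c=0$, $g=1$ and $p=2m$. We use two versions of the holding costs.

- *Stationary version:* $n=3m+2m^3$ and $h=1/m^2$.
- *Wagner–Whitin version:* $n=3m$, $h_n=2m$, and $h_i=0$ for $i<n$.

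In both, a unit left over after period $3m$ costs $2m$. Apart from this charge, holding a unit during one of the first $3m$ periods costs at most $1/m^2$.

**Lemma 5** *Let $A=\alpha(1+2\log_2m)$. In both versions,*

$$\alpha^r\le\mathrm{opt}\le26\,r^2kA^{r-1}.$$

*Proof* *Lower bound.* Fix a maximum independent set $J$. Call a leaf *good* if all its letters are in $J$. There are $\alpha^r\le m$ good leaves.

For a good leaf $b$, define a scenario $d^b$ as follows. Let $s_a=1$ for the nodes up to and including $b$, and $s_a=0$ afterwards. Let $e_a=0$ if the label of $a$ is in $J$, and $e_a=s_a$ otherwise. This satisfies (7), because two adjacent labels are never both in $J$.

Let $i_b$ be the first period of $b$, and let $b^*$ be the last good leaf. The scenario $d^b$ agrees with $d^{b^*}$ up to period $i_b$. It is zero afterwards, since $b$ and its ancestors have $e_a=0$.

Consider a policy of worst-case cost less than $m$, run on $d^{b^*}$. At each period $i_b$ its net inventory lies strictly between $-1/2$ and $1/2$. Indeed, a backlog of $1/2$ costs $m$ at once, and a stock of $1/2$ costs at least $m$ in scenario $d^b$. The demand in period $i_b$ is 1. So the policy must produce after the previous such period, if there is one, and no later than $i_b$. It therefore pays for at least $\alpha^r$ setups.

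*Upper bound.* A node is *open* from its second period until just before its closing period. While $a$ is open, the future demand $k_ae_a$ is known. Use the following policy: whenever the stock does not cover the current demand, set up and raise the net inventory to

$$\frac1m+\sum_{a\text{ open}}k_ae_a.\tag{8}$$

This policy never backlogs, and it produces at most the total demand plus $1/m$. The leftover costs at most 2. The stock never exceeds $4rm$, so the other holding costs total at most $12r$. We now count the setups.

Call a node $a$ *quiet* if $e_a\ge s_a/3$ or $s_a\le1/m^2$, and *active* otherwise. While a quiet node $a$ is open, the level (8) is at least $k_as_a/3$. The demand in its interval is at most $3rk_as_a$. Hence at most $9r+1$ setups occur while $a$ is open, and at most $9r+3\le12r$ occur in its whole interval.

Split the active nodes into at most $1+2\log_2m$ classes, according to the interval $(2^{-j-1},2^{-j}]$ that contains $s_a$. If $a$ precedes $b$ in the same class, then

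$$e_a+e_b<\frac{s_a+s_b}3<s_b,$$

so their labels are not adjacent, by (7). The labels of each class thus form an independent set, and the active nodes use at most $A$ labels in total.

Consequently, at most $rkA^{r-1}$ nodes have only active proper ancestors. Each of the first $3m$ periods either lies in the interval of a quiet node of this kind, or is one of the three periods of an active node of this kind. There are therefore at most $12r^2kA^{r-1}$ setups. Adding $12r+2$ proves the bound. ∎

For $r=1$ and a graph without edges, the stationary version has $\mathrm{opt}\ge m$. A single setup in period 1 gives $\mathrm{PI}\le10$. So the order $n^{1/3}$ in Theorem 4 is exact. The next theorem shows that no other tractable bound has a smaller exponent.

**Theorem 5** *Let $0<\varepsilon<1/3$. For one lot-sizing item with adjustable setups, and a polytope given by inequalities in the demands, it is NP-hard to approximate $\mathrm{opt}$*

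*(i) within $n^{1/3-\varepsilon}$ for stationary costs;*

*(ii) within $n^{1-\varepsilon}$ for Wagner–Whitin costs with equal setup costs.*

*Proof* For every small $\delta>0$, it is NP-hard to distinguish graphs with $\alpha\ge k^{1-\delta}$ from graphs with $\alpha\le k^\delta$ (Håstad, 1999; Zuckerman, 2007). Take $\delta=\varepsilon/3$ and $r=\lceil9/\varepsilon\rceil$. The construction then has polynomial size.

By Lemma 5, $\mathrm{opt}\ge k^{(1-\delta)r}$ in the first case. In the second case, $\mathrm{opt}\le k^{\delta r+2}$ for large $k$. Since $\delta r\ge3$, the quotient of these two values is at least $k^{(1-\varepsilon)r+1}$.

The stationary version has $n\le40k^{3r}$, and the Wagner–Whitin version has $n\le6k^r$. In each version, the ratio in the statement is at most $6k^{(1-\varepsilon)r}$. For large $k$, an approximation with this ratio separates the two cases. ∎

## 6 Concluding remarks

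For multi-item lot-sizing without setups and with general polyhedral uncertainty, three numbers coincide for every family of items: the worst-case ratio of perfect information, the online competitive ratio, and the approximation threshold. With adjustable setups, under the cost assumptions of Theorems 3 to 5, perfect information is optimal up to a constant factor for many items and has the optimal exponent for one item.

These results concern worst-case ratios, and other bounds can be much better on particular instances. Our reductions do not apply to budgeted or ellipsoidal uncertainty sets, where better guarantees may exist. We also leave open the threshold for a single item without setups, and whether the factor $2+\theta$ in Theorem 3 can be removed.

## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45(3):501–555

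Bellare M, Goldreich O, Sudan M (1998) Free bits, PCPs, and nonapproximability: towards tight results. SIAM J Comput 27(3):804–915

Bellare M, Rogaway P (1995) The complexity of approximating a nonlinear program. Math Program 69:429–441

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. Math Program 99(2):351–376

Bertsimas D, Iancu DA, Parrilo PA (2010) Optimality of affine policies in multistage robust optimization. Math Oper Res 35(2):363–394

Brieden A (2002) Geometric optimization problems likely not contained in APX. Discrete Comput Geom 28:201–209

Daryalal M, Arslan AN, Bodur M (2023) Two-stage and Lagrangian dual decision rules for multistage adaptive robust optimization. arXiv:2305.06190

Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. In: Proceedings of STOC

Dooly DR, Goldman SA, Scott SD (2001) On-line analysis of the TCP acknowledgment delay problem. J ACM 48(2):243–273

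El Housni O, Goyal V (2021) On the optimality of affine policies for budgeted uncertainty sets. Math Oper Res 46(2):674–711

Feige U, Jain K, Mahdian M, Mirrokni V (2007) Robust combinatorial optimization with exponential scenarios. In: Proceedings of IPCO

Håstad J (1999) Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Math 182:105–142

Kuhn D, Wiesemann W, Georghiou A (2011) Primal and dual linear decision rules in stochastic and robust optimization. Math Program 130:177–209

Kumar A, Manokaran R, Tulsiani M, Vishnoi NK (2011) On LP-based approximability for strict CSPs. In: Proceedings of SODA

Levi R, Shi C (2013) Approximation algorithms for the stochastic lot-sizing problem with order lead times. Oper Res 61(3):593–602

Maggioni F, Bertocchi M, Dabbene F, Tempo R (2016) Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980

Nace D, Poss M, Santos MC (2017) A perfect information lower bound for robust lot-sizing problems. Preprint hal-01409515v2. Journal version: Ann Oper Res 271(2):887–913, 2018

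Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC

Raz R (1998) A parallel repetition theorem. SIAM J Comput 27(3):763–803

Yao ACC (1977) Probabilistic computations: toward a unified measure of complexity. In: Proceedings of FOCS

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput 3:103–128

## A Proof of Lemma 2

Fix a finite set $U_0\subseteq U$ and $\varepsilon>0$. Let $\mathcal K$ be the convex hull of the vectors

$$\big(F(\pi(\xi),\xi)-b(\xi)\big)_{\xi\in U_0},$$

where $\pi$ ranges over all policies. Suppose that no point of $\mathcal K$ has all coordinates below $\varepsilon$. A separating hyperplane then gives a distribution $\lambda$ on $U_0$ with $V(\lambda)\ge\mathbb E_\lambda b+\varepsilon$, contrary to the assumption.

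So some finite mixture of policies has expected cost at most $b(\xi)+\varepsilon$ for each $\xi\in U_0$. Apply the rounding maps to this mixture, item by item and scenario by scenario. The result is a policy that costs at most $\beta(b(\xi)+\varepsilon)$ on $U_0$.

The policies form a closed subset of $(X_1\times\dots\times X_N)^U$, which is compact by Tychonoff's theorem. By lower semicontinuity, each condition $F(\pi(\xi),\xi)\le\beta(b(\xi)+\varepsilon)$ defines a closed set of policies. We have shown that finitely many of these sets always intersect. Hence all of them intersect. ∎

## B Proof of Lemma 3

Since $t<\gamma(\mathcal F)$, some item has a distribution $\lambda$, with mean $\mu$, such that $V(\lambda)>t\varphi(\mu)$. The point $\mu$ is not a vertex of $\Xi$, as otherwise $\lambda$ would be a point mass and $V(\lambda)=\varphi(\mu)$.

Choose $\kappa>\varphi(\mu)$ with $t\kappa<V(\lambda)$. By (R), there are a plan $x^0$ and a relatively open neighbourhood $O$ of $\mu$ in $\Xi$ on which $f(x^0,\cdot)\le\kappa$. It suffices to find a rational adapted $\zeta$ with $\bar\zeta\in O$ and $S(\zeta)>t\kappa$. The constant $K$ then exists because $f$ is bounded.

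For a fixed support, $V$ is continuous in the probabilities, so we may assume that they are rational, with the mean still in $O$. Let $q$ be a common denominator of all conditional probabilities of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$. For each history, partition $\mathbb Z_q$ into classes whose sizes are proportional to these probabilities, and let the class of $\omega_i$ select $\xi_i$. This defines an adapted map $\zeta$ that sends the uniform distribution on $G$ to $\lambda$.

We claim that $S(\zeta)\ge V(\lambda)$. Draw $\xi$ from $\lambda$, and then draw each $\omega_i$ uniformly from the class that selects $\xi_i$, using a random seed independent of $\xi$. Then $\omega$ is uniform on $G$ and $\zeta(\omega)=\xi$. For a fixed seed, $\omega_1,\dots,\omega_i$ are functions of $\xi_1,\dots,\xi_i$. So any adapted $x(\omega)$ becomes a non-anticipative map on the support of $\lambda$.

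Such a map extends to a policy on $\Xi$. Order the support, and give each scenario the plan of the first support point among those that agree with it for the largest number of initial periods. The expected cost is therefore at least $V(\lambda)$ for every seed, which proves the claim.

Finally, the adapted maps from $G$ to $\Xi$ form a rational polytope, in which the rational points are dense. On this polytope $S$ is lower semicontinuous, being the minimum of a lower semicontinuous function over a fixed compact set. A rational map close enough to $\zeta$ thus has its mean in $O$ and satisfies $S>t\kappa$. ∎
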